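# A Short Derivation of the Risk of Shrinkage Estimators in a Singular Multivariate Normal Distribution

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper gives a short, self-contained proof of the risk formulas of Tsukuma and Kubokawa for Baranchik type estimators of a normal mean vector with an unknown singular covariance matrix, under the quadratic loss weighted by its Moore-Penrose inverse. The shrinkage function is assumed to be bounded and to satisfy a moment condition, which is automatic when the sample covariance matrix has rank at least three. The proof rests on one scaling property of the noncentral F distribution, which replaces both the Stein identity and the chi-square identity. It yields the integral expression of the risk for measurable shrinkage functions. For differentiable ones, a single integration by parts yields the unbiased risk estimator, provided that this statistic is integrable. When the rank of the covariance matrix exceeds the sample size, the corresponding formulas for the Chételat-Wells estimators follow by conditioning, with no matrix differentiation.

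*AMS 2010 subject classifications:* Primary 62C20, 62J07; secondary 62H10.

*Key words and phrases:* Integral inequality, minimaxity, Moore-Penrose inverse, noncentral F distribution, shrinkage estimator, unbiased risk estimator.

## 1 Introduction

A sample covariance matrix can be singular because the population covariance matrix is singular, or because there are too few observations. In both situations, shrinkage estimators of the mean are built from the Moore-Penrose inverse. This paper shows that their known risk formulas follow from an elementary property of one univariate density.

For nonsingular models, the basic minimax shrinkage estimators are due to James and Stein (1961) and Baranchik (1970). Efron and Morris (1976) found unbiased estimators of their risk when the covariance is unknown. Kubokawa (2009) obtained an integral expression of the risk, which also covers discontinuous estimators. Chételat and Wells (2012) treated a nonsingular covariance matrix whose order exceeds the sample size. A moment bound in their proof was later questioned and revised by Foroushani and Nkurunziza (2023), and mean matrices were studied by Tsukuma and Kubokawa (2015). The results reproved here, which allow a singular covariance matrix, are those of Tsukuma and Kubokawa (2014), hereafter TK. Statement numbers refer to their discussion paper.

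The observations are

$$
X=\theta+BZ_0,\qquad Y=ZB^t, \tag{1.1}
$$

where the $r$-vector $Z_0$ and the $n\times r$ matrix $Z$ have independent standard normal entries. The vector $\theta\in\mathbb R^p$ and the $p\times r$ matrix $B$ of rank $r$ are unknown. Put $\Sigma=BB^t$ and $S=Y^tY$, and let $A^+$ denote the Moore-Penrose inverse of a matrix $A$. An estimator $\delta$ is judged by its risk $R(\delta,\theta|\Sigma)$ under the loss

$$
L(\delta,\theta|\Sigma)=(\delta-\theta)^t\Sigma^+(\delta-\theta). \tag{1.2}
$$

Until Section 4 we assume $r\le\min(n,p)$, and compare $\delta^{UB}=X$ with

$$
\delta^{SH}=\Big(1-\frac{\phi(F)}{F}\Big)X,\qquad F=X^tS^+X.
$$

The main theorem of TK is their Theorem 3.1, which gives the distribution of $F$ and an unbiased estimator of the risk difference. Their proof uses a Wishart distribution result, the multivariate Stein identity (Stein (1981)) and the chi-square identity. The two identities are applied to different functions built from $\phi$, each with its own regularity conditions. Further integrations by parts then remove $\phi'$ and give the integral expression in their Theorem 3.2. For $r>n$, they appeal to the argument of Chételat and Wells, which needs a singular Stein-Haff identity and several pages of derivatives of $S^+$.

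We keep the first of these tools, with a short proof, and dispense with the others. The ratio $F$ can be rescaled through its numerator or through its denominator. Comparing the two gives the conditional mean of the loss difference given $F$, in a calculation that does not involve $\phi$. Both risk formulas follow from this, under the integrability conditions stated in Section 3.

The paper proceeds as follows. Section 2 puts the problem in canonical form and proves that $\delta^{UB}$ is minimax. Section 3 proves the two risk formulas. Section 4 reduces the case $r>n$ to the same canonical form and closes with some remarks.

## 2 Estimation in Canonical Form

### 2.1 Two elementary lemmas

Both lemmas are classical, and the second goes back at least to Wijsman (1957). Recall that $A^+$ is the unique matrix such that $AA^+A=A$, $A^+AA^+=A^+$, and $AA^+$ and $A^+A$ are symmetric. If $C$ has full column rank, then $C^+=(C^tC)^{-1}C^t$.

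**Lemma 2.1** *Let $A=CWC^t$, where $C$ has full column rank and $W$ is positive definite. Then $A^+=(C^+)^tW^{-1}C^+$ and $AA^+=CC^+$.*

**Proof.** Since $C^+C=I$, the product of $A$ and $(C^+)^tW^{-1}C^+$ in either order is $CC^+$. This matrix is symmetric, and left multiplication by it fixes both factors. □

**Lemma 2.2** *If $r\le n$ and $u\in\mathbb R^r$ is fixed and nonzero, then $\|u\|^2/\{u^t(Z^tZ)^{-1}u\}\sim\chi^2_{n-r+1}$.*

**Proof.** By rotation invariance we may take $u=e_1$, the first coordinate vector. The vector $a=Z(Z^tZ)^{-1}e_1$ lies in the column space of $Z$ and satisfies $Z^ta=e_1$. Hence $a=z/\|z\|^2$, where $z$ is the component of the first column orthogonal to the other $r-1$ columns. The ratio equals $1/\|a\|^2=\|z\|^2$, which is $\chi^2_{n-r+1}$ given those columns. □

### 2.2 The loss difference

Put $U=B^+X$, $\zeta=B^+\theta$ and $m=n-r+1$, so that $U=\zeta+Z_0$. Lemma 2.1, applied to $\Sigma=BB^t$ and to $S=B(Z^tZ)B^t$, gives

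$$
L(\delta,\theta|\Sigma)=\|B^+\delta-\zeta\|^2,\qquad F=U^t(Z^tZ)^{-1}U.
$$

Define $T=\|U\|^2/F$. By Lemma 2.2, applied conditionally on $U$,

$$
F=\|U\|^2/T,\quad\text{where } U\sim\mathcal N_r(\zeta,I_r)\text{ and }T\sim\chi^2_m\text{ are independent.} \tag{2.1}
$$

The loss of $\delta^{SH}$ minus that of $\delta^{UB}$ is

$$
\begin{aligned}
D&=\Big\|\Big(1-\frac{\phi(F)}F\Big)U-\zeta\Big\|^2-\|U-\zeta\|^2\\
&=\frac{\phi(F)}{F}\big\{T\phi(F)-2U^t(U-\zeta)\big\}.
\end{aligned} \tag{2.2}
$$

### 2.3 Minimaxity of the unbiased estimator

For a lower bound on the maximum risk, one may hold $B$ fixed. This standard device makes the matrix prior in TK's proof of the next theorem unnecessary.

**Theorem 2.1** *For every $n$ and every $r\le p$, the estimator $\delta^{UB}$ is minimax under the loss* (1.2).

**Proof.** Its risk is $E\|Z_0\|^2=r$. Fix $B$ and let $\theta=B\zeta$ with prior $\zeta\sim\mathcal N_r(0,\kappa I_r)$. Then $X=BU$, and $Y$ is independent of $(\zeta,U)$. The posterior covariance matrix of $\zeta$ is therefore $\{\kappa/(1+\kappa)\}I_r$. Every estimator thus has Bayes risk $E\|B^+\delta-\zeta\|^2\ge r\kappa/(1+\kappa)$, and this bound tends to $r$ as $\kappa\to\infty$. □

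## 3 Risk Formulas and Minimax Shrinkage Estimators

Write $\Delta=R(\delta^{SH},\theta|\Sigma)-R(\delta^{UB},\theta|\Sigma)$. We use the following condition:

(A) $\phi$ is bounded and measurable, and $E[(1+T)|\phi(F)|/F]<\infty$.

**Theorem 3.1** *Let $r\le\min(n,p)$. The statistic $F$ has the representation* (2.1). *Suppose that $\phi$ satisfies* (A) *and is differentiable on $(0,\infty)$, and put*

$$
\widehat\Delta(x)=\frac{\{(m+2)\phi(x)-2(r-2)\}\phi(x)}{x}-4\phi'(x)\{\phi(x)+1\}. \tag{3.1}
$$

*If $\widehat\Delta(F)$ is integrable, then $\Delta=E[\widehat\Delta(F)]$.*

**Theorem 3.2** *Let $r\le\min(n,p)$, and put*

$$
\mathcal I(x)=\phi(x)\{\phi(x)+2\}-(m+r)\int_0^1z^{m/2}\phi(x/z)\,\mathrm dz.
$$

*Under* (A) *alone,*

$$
\Delta=E\Big[\frac TF\,\mathcal I(F)\Big]. \tag{3.2}
$$

*Under all the assumptions of Theorem 3.1, we also have*

$$
\Delta=E\Big[\frac T2F^{m/2}\int_F^\infty\frac{\widehat\Delta(x)}{x^{m/2+1}}\,\mathrm dx\Big], \tag{3.3}
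$$

$$
\frac{F^{m/2+1}}2\int_F^\infty\frac{\widehat\Delta(x)}{x^{m/2+1}}\,\mathrm dx=\mathcal I(F). \tag{3.4}
$$

TK state these results for bounded differentiable $\phi$ and leave integrability implicit. For $\phi$ bounded and differentiable on $[0,\infty)$, our assumptions say only that both sides of $\Delta=E[\widehat\Delta(F)]$ are finite. Indeed, (A) is then equivalent to finiteness of the risk, as the following cases show.

- If $r\ge3$, then $E[(1+T)/F]=E[T+T^2]\,E[\|U\|^{-2}]<\infty$, so (A) holds for every bounded measurable $\phi$.
- If $r\le2$ and $\phi(0)=0$, then $\phi(x)/x$ is bounded, so (A) holds.
- If $r\le2$ and $\phi(0)\ne0$, then $E[T^2\phi^2(F)/\|U\|^2]=\infty$, so the risk is infinite.

Some such assumption is needed. For $r=1$ and a constant $\phi\in(-2/(m+2),0)$, we have $\Delta=+\infty$ although $\widehat\Delta<0$.

By Theorems 2.1 and 3.2, $\delta^{SH}$ is minimax if (A) holds and $\mathcal I\le0$. Under the assumptions of Theorem 3.1, the inequality $\widehat\Delta\le0$ implies this condition through (3.4). The explicit criterion of TK follows as in their paper.

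**Proposition 3.1** *Let $3\le r\le\min(n,p)$ and $c\ge0$. If $x^c\phi(x)$ is nondecreasing and*

$$
0\le\phi\le\frac{2(r-2-2c)}{m+2+2c},
$$

*then $\delta^{SH}$ is minimax.*

**Proof.** For $0<z<1$ we have $\phi(x/z)\ge z^c\phi(x)$. Hence

$$
\mathcal I\le\phi\Big\{\phi+2-\frac{2(m+r)}{m+2+2c}\Big\}\le0. \qquad\square
$$

We turn to the proofs of the two theorems, which share one lemma. Let $f$ be the density of $F$. It is a scaled noncentral F density, and so is positive and continuously differentiable on $(0,\infty)$.

**Lemma 3.1** *Under* (2.1),

$$
E[T+U^t(U-\zeta)\mid F]=m+r, \tag{3.5}
$$

$$
E[T\mid F=x]=m+2+2xf'(x)/f(x). \tag{3.6}
$$

**Proof.** For $s>0$, the probability $\Pr(F\le s^2x)$ is the mass given to the fixed region $\{(u,v):\|u\|^2\le xv\}$ by the law of $(U/s,T)$, and also by the law of $(U,s^2T)$. Up to factors free of $s$, the densities of $U/s$ and $s^2T$ are

$$
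s^re^{-\|su-\zeta\|^2/2}\qquad\text{and}\qquad s^{-m}e^{-v/(2s^2)}.
$$

Their logarithmic derivatives at $s=1$ are $r-u^t(u-\zeta)$ and $v-m$. Their exponential decay permits differentiation under the integral sign, so

$$
2xf(x)=E\big[\{r-U^t(U-\zeta)\}1_{\{F\le x\}}\big]=E\big[(T-m)1_{\{F\le x\}}\big]. \tag{3.7}
$$

Since $x$ is arbitrary, the second equality is (3.5). Differentiating the outer terms in $x$ gives (3.6). □

Put $\psi=\phi(\phi+2)$. In this notation (3.1) reads

$$
\widehat\Delta(x)=\frac{(m+2)\psi(x)-2(m+r)\phi(x)}{x}-2\psi'(x). \tag{3.8}
$$

**Proof of Theorem 3.1.** The representation was proved in Section 2.2. In (2.2), the term $T\phi^2(F)/F=\|\phi(F)U/F\|^2$ is integrable by (A), and the other term is then integrable by the Cauchy-Schwarz inequality. Condition on $F$ and apply (3.5), and then (3.6), to get

$$
\Delta=E\Big[\frac{T\psi(F)-2(m+r)\phi(F)}{F}\Big] \tag{3.9}
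$$

$$
=E\Big[\frac{(m+2)\psi(F)-2(m+r)\phi(F)}{F}\Big]+2\int_0^\infty\psi f'\,\mathrm dx.
$$

So far only (A) has been used, and it makes every term absolutely convergent.

By (3.8), it remains to check that $\int\psi f'=-\int\psi'f$. The function $\psi'f$ is integrable by (3.8), (A) and the integrability of $\widehat\Delta(F)$. Thus $\psi f$ has an integrable derivative, and hence has limits at $0$ and $\infty$. Both limits vanish because $\psi(x)f(x)/x$ is integrable. Therefore $\int(\psi f)'=0$, as required. □

Here and below we use the fact that an everywhere differentiable function on a compact interval is the integral of its derivative whenever that derivative is integrable (Rudin (1987), Theorem 7.21).

**Proof of Theorem 3.2.** Formula (3.6) says that $x^{m/2}E[T|F=x]f(x)=2\{x^{m/2+1}f(x)\}'$. Also, $xf(x)\to0$ as $x\to0$ by (3.7). Hence

$$
2x^{m/2+1}f(x)=E\big[TF^{m/2}1_{\{F\le x\}}\big]. \tag{3.10}
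$$

If $h(F)$ is integrable, multiply (3.10) by $h(x)/(2x^{m/2+1})$ and integrate. Fubini's theorem gives

$$
E[h(F)]=E\Big[\frac T2F^{m/2}\int_F^\infty\frac{h(x)}{x^{m/2+1}}\,\mathrm dx\Big].
$$

The choice $h=\widehat\Delta$ gives (3.3). The choice $h(x)=\phi(x)/x$ turns (3.9) into (3.2), because

$$
F^{m/2+1}\int_F^\infty\frac{\phi(x)}{x^{m/2+2}}\,\mathrm dx=\int_0^1z^{m/2}\phi(F/z)\,\mathrm dz. \tag{3.11}
$$

Finally, (3.8) can be written as

$$
\frac{\widehat\Delta(x)}{x^{m/2+1}}=-2\Big\{\frac{\psi(x)}{x^{m/2+1}}\Big\}'-2(m+r)\frac{\phi(x)}{x^{m/2+2}}.
$$

The left side is integrable on $[F,\infty)$, since $\widehat\Delta f$ is integrable and $x^{m/2+1}f(x)$ is positive and nondecreasing by (3.10). Integrating over this interval and using (3.11) gives (3.4). □

## 4 Extension to Small Samples and Remarks

We now drop the assumption $r\le n$ and consider the estimators of Chételat and Wells (2012),

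$$
\delta^{CW}=X-\frac{\phi(F)}{F}SS^+X.
$$

Put $k=\min(n,r)$, $m=|n-r|+1$ and $T=\|B^+SS^+X\|^2/F$. When $r\le n$, Lemma 2.1 gives $B^+SS^+=B^+$. In that case $m$ and $T$ are as before, and $\delta^{CW}$ has the same loss as $\delta^{SH}$. When $r>n$, the problem is a mixture of canonical problems in which $n$ and $r$ have changed places.

**Proposition 4.1** *Let $p\ge r>n$. There are a $\sigma$-field $\mathcal G$, a random $n$-vector $U_*$ and a $\mathcal G$-measurable $n$-vector $\zeta_*$ with the following property. Conditionally on $\mathcal G$, the relations* (2.1) *and* (2.2) *hold with $(r,U,\zeta)$ replaced by $(n,U_*,\zeta_*)$, where $D$ is the loss of $\delta^{CW}$ minus that of $\delta^{UB}$.*

**Proof.** Let $W=ZZ^t$ and $Q=Z^tW^{-1/2}$, so that $Q^tQ=I_n$ and $Z^tZ=QWQ^t$. Let $O$ be a uniformly distributed orthogonal matrix of order $r$, independent of $Z$. Replacing $Z$ by $ZO^t$ preserves its law, fixes $W$ and turns $Q$ into $OQ$. The conditional law of $OQ$ given $Z$ does not depend on $Z$. Hence $W$, $Q$ and $U=B^+X$ are independent.

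Put $C=BQ$ and $U_*=C^+X$. Since $S=CWC^t$, Lemma 2.1 gives

$$
F=U_*^tW^{-1}U_*,\qquad B^+SS^+X=QU_*.
$$

As $C^tBB^+=C^t$, we have $U_*=MU$ with $M=C^+B$, and $MQ=I_n$. Apply Lemma 2.2 to the $r\times n$ matrix $Z^t$. It shows that $T=\|U_*\|^2/F$ is $\chi^2_{r-n+1}$ and is independent of $(Q,U)$.

Let $V=U-QU_*$, which lies in $\ker M$. Let $\mathcal G$ be generated by $(Q,V)$, and put $\zeta_*=Q^t(\zeta-V)$. For fixed $Q$, the map $(y,v)\mapsto Qy+v$ is a linear bijection from $\mathbb R^n\times\ker M$ onto $\mathbb R^r$. Moreover,

$$
\|Qy+V-\zeta\|^2=\|y-\zeta_*\|^2+\|(I_r-QQ^t)(\zeta-V)\|^2, \tag{4.1}
$$

and the last term does not involve $y$. Substituting (4.1) into the normal density of $U$ shows that $U_*\sim\mathcal N_n(\zeta_*,I_n)$ given $\mathcal G$. The losses of $\delta^{UB}$ and $\delta^{CW}$ are the values of (4.1) at $y=U_*$ and $y=\{1-\phi(F)/F\}U_*$, respectively. This gives (2.2). □

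The next theorem contains Proposition 5.2 of TK, with integrability made explicit.

**Theorem 4.1** *Let $n\ge1$ and $1\le r\le p$. Replace $\delta^{SH}$ by $\delta^{CW}$, replace $r$ by $k$ in $\widehat\Delta$ and $\mathcal I$, and take $m=|n-r|+1$.*

1. *Under* (A), *formula* (3.2) *holds.*
2. *If, in addition, $\phi$ is differentiable on $(0,\infty)$ and $\widehat\Delta(F)$ is integrable, then $\Delta=E[\widehat\Delta(F)]$, and* (3.3) *and* (3.4) *hold.*
3. *If $k\ge3$, then* (A) *holds for every bounded measurable $\phi$, and Proposition 3.1 holds with $k$ in place of $r$.*

**Proof.** Only the case $r>n$ remains. The proofs of the risk formulas use nothing but (2.1) and (2.2), and the integrability assumptions hold conditionally on $\mathcal G$ with probability one. We may therefore apply those formulas given $\mathcal G$ and take expectations.

For $k\ge3$, a noncentral chi-square variable is stochastically larger than the central one, so $E[\|U_*\|^{-2}|\mathcal G]\le1/(k-2)$. Hence $E[(1+T)/F]\le m(m+3)/(k-2)$, which gives (A). The proof of Proposition 3.1 is unchanged. □

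We end with two remarks on the origin of the ideas.

Lemma 3.1 has a familiar counterpart in information theory. The variable $\log F$ is a sum of two independent terms, and the score of such a sum is the conditional mean of the score of either term, as in Stam (1959) and Blachman (1965). Formula (3.7) is also what the Stein and chi-square identities would give formally for an indicator function. The saving comes from proving it directly and letting $\phi$ enter only afterwards.

The independence of the two polar factors in Proposition 4.1 is classical, and Chételat and Wells (2012) use its spectral form in their moment bound. Srivastava (2007) studied $F$ as a test statistic in high dimension. We have not found in earlier work the conditional reduction of the estimation problem given in Proposition 4.1. It explains why the risk formulas involve the dimensions only through $\min(n,r)$ and $|n-r|$.
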